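# Frustration in traveling salesman problems with a preferred jump length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed tour visits $N$ independent, uniformly distributed sites in a fixed domain, and each jump costs a continuous function of its length with a unique minimum at $a>0$. We ask whether nearly all jumps can have length close to $a$ as $N\to\infty$, and what the optimal tour does otherwise. On an interval of length $L>2a$ the preferred length is attainable only when $L/2a$ is an integer. For the other values of $L>2a$ we obtain the ground state energy and the law of the jumps in closed form, for every strictly convex $C^1$ cost. In dimension $d\ge2$ this commensurability condition disappears. On a cube the preferred length is attainable exactly when it is at most half the diagonal, and on any bounded Lipschitz domain it is attainable once it is small enough.

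---

This Letter concerns tours through $N$ quenched sites $x_1^{(q)},\dots,x_N^{(q)}$, drawn independently from the uniform probability measure $\mu$ on a compact domain $\mathcal D\subset\mathbb R^d$. A tour is a permutation $\sigma$, with $\sigma(0)=\sigma(N)$, and its energy is

$$
H(\sigma)=\sum_{i=1}^N V\big(|x^{(q)}_{\sigma(i)}-x^{(q)}_{\sigma(i-1)}|\big). \tag{1}
$$

Throughout, $V$ is continuous on $[0,\infty)$ and attains its minimum at a single length $a>0$. The domain stays fixed as $N\to\infty$, and $\epsilon_{GS}$ denotes the limiting minimal energy per site. We call $a$ *attainable* on $\mathcal D$ if $\epsilon_{GS}=V(a)$. Otherwise the system is *frustrated*. For example, $V(\ell)=(\ell-a)^2$ describes a ring polymer, pinned on impurities, whose bonds are springs of nonzero rest length.

Dean, Lancaster and Majumdar [1,2] reduced the thermodynamics of Eq. (1) to the integral equation

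$$
s(x)=\int\mu(dy)\,\frac{e^{-\beta V(|x-y|)}}{s(y)} . \tag{2}
$$

With $s=e^{-\beta w}$, its zero temperature form is

$$
w(x)=\min_y\{V(|x-y|)-w(y)\},\qquad \epsilon_{GS}=2\int w\,d\mu . \tag{3}
$$

On $[0,1]$ with $a<1/2$ the constant $w=V(a)/2$ solves the first of these equations, and Ref. [1] concluded that $a$ is attainable. We shall see that this conclusion fails unless $1/2a$ is an integer, and that cooling selects a different solution. The obstruction itself is not new. It is contained in the classification by Mao, Wang and Wang of the two-point laws of a sum of two dependent uniform variables [3] (see also [4]). Our questions are what ground state it produces, and whether it survives in higher dimensions.

The closest exact solutions on the line concern monotone costs. They include optimal tours at finite $N$ [5,6] and optimal transport with convex repulsive costs [7]. Springs of nonzero rest length were used by Friesecke [8] in a three-marginal transport problem on three sites, and in a continuous example built from it. Here we prove the following.

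(i) *Let $\mathcal D=[0,L]$ with $2ma<L<2(m+1)a$ for an integer $m\ge1$, and let $V$ be strictly convex and $C^1$. The empirical law of the jump lengths in an optimal tour converges almost surely to the law in Eq. (7), which also gives $\epsilon_{GS}$.*

(ii) *On $[0,L]^d$ with $d\ge2$, the length $a$ is attainable if and only if $a\le L\sqrt d/2$.*

(iii) *For $d\ge2$, every sufficiently small $a$ is attainable on a given bounded Lipschitz domain. On a convex body of any shape, it suffices that the body contain a ball of radius $16da$.*

We first take the limit of large $N$. A *bond distribution* is a symmetric probability measure $\pi$ on $\mathcal D\times\mathcal D$ with both marginals $\mu$. Almost surely,

$$
\epsilon_{GS}=\lim_{N\to\infty}\frac1N\min_\sigma H(\sigma)=\min_\pi\int V(|x-y|)\,d\pi . \tag{4}
$$

Indeed, the symmetrized empirical measure of the bonds of a tour has the empirical measure of the sites as its marginals. Its weak limit points are therefore bond distributions, which gives the lower bound.

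The upper bound is a standard partitioning argument, in the spirit of Ref. [9]. Fix $\pi$ and cut $\mathcal D$ into finitely many cells $C_i$ of diameter at most $\eta$. For each ordered pair $(i,j)$, reserve $\lfloor(1-\eta)N\pi(C_i\times C_j)/2\rfloor$ sites in $C_i$ and as many in $C_j$. By the law of large numbers, all the reserved sites can be taken distinct when $N$ is large. Zigzag between the two groups of each pair, join the zigzags, and append the remaining sites. Only $\eta N+O(1)$ bonds lie outside the zigzags, so letting $\eta\to0$ proves Eq. (4).

It follows that the bond measures of optimal tours can accumulate only at minimizers of Eq. (4). It also follows that $a$ is attainable exactly when two uniform points of $\mathcal D$ can be coupled so as to be always at distance $a$. Attainability thus does not depend on the shape of $V$. On $[0,L]$ with $L/2a$ an integer, such a coupling is given by the half-jump rule of Ref. [1], applied in blocks of length $2a$.

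Assume now the hypotheses of (i). The two commensurate lengths nearest to $a$ are $L/2m$ and $L/(2m+2)$. The ground state is governed by the smaller of the two corresponding forces,

$$
p=\min\Big\{V'\Big(\frac L{2m}\Big),\,-V'\Big(\frac L{2m+2}\Big)\Big\}>0. \tag{5}
$$

If the first term attains the minimum we call the state *stretched* and put $k=m$. Otherwise we call it *compressed* and put $k=m+1$. For $|q|\le p$ let $r(q)$ solve $V'(r)=q$, and write $r_\pm=r(\pm p)$. Then $r_+\le L/2m$, with equality in the stretched state, and $r_-\ge L/(2m+2)$, with equality in the compressed state. Hence

$$
b=(m+1)r_--mr_+\ge0 . \tag{6}
$$

For $\ell\in[r_-,r_+]$ let $\ell^*$ be the length that carries the opposite force, so that $V'(\ell^*)=-V'(\ell)$. We will show that the minimizer of Eq. (4) is unique and that, for every continuous $F$,

$$
\int F(|x-y|)\,d\pi=\frac{2m(m+1)}{L}\int_{r_-}^{r_+}F(\ell^*)\,d\ell+\frac{2kb}{L}\,F\Big(\frac L{2k}\Big). \tag{7}
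$$

The choice $F=V$ gives $\epsilon_{GS}$. A fraction $2kb/L$ of the jumps lock onto a commensurate length, while the rest form a continuous band around $a$.

The minimizer is built from chains of $2m+1$ points whose bonds alternate between the lengths $r(q)$ and $r(-q)$. For $|q|\le p$ define

$$
\begin{aligned}
x_{2j}(q)&=\tfrac L2+j\,r(q)-(m-j)\,r(-q), &&0\le j\le m,\\
x_{2j+1}(q)&=\tfrac L2+(j+1)\,r(q)-(m-j)\,r(-q), &&0\le j<m .
\end{aligned} \tag{8}
$$

Each $x_i$ is continuous and strictly increasing, and sweeps out an interval $I_i$. Substitution gives $x_{i+1}(-p)-x_i(p)=b$ for every $i$. So $I_0,\dots,I_{2m}$ occur in order, and $I_i$ is separated from $I_{i+1}$ by a gap $G_i$ of length $b$.

The outermost points are $L/2\pm mr_+$. In the stretched state these are $0$ and $L$. In the compressed state they are $b$ and $L-b$, and we add the gaps $G_{-1}=[0,b]$ and $G_{2m}=[L-b,L]$. In both states, the $I_i$ and the $2k$ gaps tile $[0,L]$. The gap $G_{i+1}$ is the translate of $G_i$ by $r_+$ for even $i$, and by $r_-$ for odd $i$.

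Let $T$ send $x_i(q)$ to $x_{i+1}(q)$ and translate each gap onto the next. It is an increasing homeomorphism from $[0,L-r_-]$ to $[r_-,L]$, with $r_-\le Tx-x\le r_+$. Define $\phi$ on $[0,L]$ by

$$
\phi(x_i(q))=(-1)^{i+1}q,\qquad \phi=(-1)^{i+1}p\ \text{ on }G_i .
$$

This function is continuous and satisfies $|\phi|\le p$. On each interval and each gap the definitions give

$$
V'(Tx-x)=-\phi(x)=\phi(Tx). \tag{9}
$$

Let $w$ be a primitive of $\phi$. Since $T$ is continuous and monotone, the Stieltjes chain rule applies, and Eq. (9) gives

$$
d\big[V(Tx-x)-w(x)-w(Tx)\big]=V'(Tx-x)(dT-dx)-\phi(x)\,dx-\phi(Tx)\,dT=0 .
$$

We choose the additive constant in $w$ so that the bracket vanishes. We claim that for $0\le x\le y\le L$,

$$
\Delta(x,y):=V(y-x)-w(x)-w(y)\ge0,\quad\text{with equality only if }y=Tx. \tag{10}
$$

In the region $y-x\ge r_-$, both $Tx$ and $T^{-1}y$ are defined. There $\partial_x\Delta=V'(Tx-x)-V'(y-x)$ has the sign of $Tx-y$. For fixed $y$, therefore, $\Delta$ has a strict minimum at $x=T^{-1}y$, where it is zero. In the region $y-x<r_-$ we have $V'(y-x)<-p$, so $\partial_x\Delta>0$ and $\partial_y\Delta<0$. Moving $x$ and $y$ apart until $y-x=r_-$ strictly lowers $\Delta$ and brings us to the first region. This proves Eq. (10).

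We now use the elementary half of Kantorovich duality. By Eq. (10), every bond distribution has energy at least $2\int w\,d\mu$, with equality exactly when all its bonds have the form $\{x,Tx\}$. A bond distribution of this form is determined by the measure $\nu$ of the left ends of its bonds. If $\nu$ is given total mass $L/2$, the marginal condition says that $\nu+T_*\nu$ is Lebesgue measure. Since $Tx\ge x+r_-$, this condition fixes $\nu$ successively on $[0,r_-)$, $[r_-,2r_-)$, and so on. There is thus at most one solution.

To exhibit it, introduce the positive measures $\lambda_+=dr(q)$ and $\lambda_-=-dr(-q)$ on $[-p,p]$. For $0\le j<m$, give the bonds $\{x_{2j},x_{2j+1}\}$ the weight $(m-j)\lambda_-$, and the bonds $\{x_{2j+1},x_{2j+2}\}$ the weight $(j+1)\lambda_+$. By Eq. (8), the weights meeting at $x_i$ add up to $dx_i(q)$, as required. Finally, pair the $2k$ gaps consecutively from the left, with Lebesgue weight. These last bonds have length $r_+$ in the stretched state and $r_-$ in the compressed state, which is $L/2k$ in both.

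This is the unique minimizer. In Eq. (7), each of the two families of chain bonds contributes $(2/L)\cdot\frac12m(m+1)\int F(\ell^*)\,d\ell$, and the gaps contribute the last term. This proves (i).

Every point belongs to a bond on which Eq. (10) is an equality, so the oscillating function $w$ solves Eq. (3). It is also the solution reached by cooling, by a compactness argument familiar in entropic transport [10]. Let $s_\beta=e^{-\beta w_\beta}$ be positive continuous solutions of Eq. (2). That equation makes each $w_\beta$ Lipschitz with constant $\max_{[0,L]}|V'|$. It also makes

$$
\pi_\beta=e^{\beta[w_\beta(x)+w_\beta(y)-V(|x-y|)]}\,\mu(dx)\,\mu(dy)
$$

a bond distribution. The exponent must vanish somewhere, so the $w_\beta$ are uniformly bounded.

Let $(w_\infty,\pi_\infty)$ be a subsequential limit as $\beta\to\infty$. Since $\pi_\beta$ has mass one, $w_\infty(x)+w_\infty(y)\le V(|x-y|)$ everywhere, with equality on the support of $\pi_\infty$. Hence $\pi_\infty$ is the minimizer. If $(x,y)$ lies in its support, then $x$ minimizes both $V(|\cdot-y|)-w$ and $V(|\cdot-y|)-w_\infty$. So $w_\infty'=w'$ almost everywhere, and equality on the support fixes the constant. Therefore $w_\beta\to w$ uniformly.

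For harmonic springs, $V(\ell)=(\ell-a)^2$, put $\delta=\min_{j\ge1}|a-L/2j|$. Then $r_\pm=a\pm\delta$, the band is uniform, and Eq. (7) becomes

$$
\epsilon_{GS}=\delta^2\Big(1-\frac{8m(m+1)}{3L}\,\delta\Big),\qquad 0<\delta\le\frac{L}{4m(m+1)} . \tag{11}
$$

This is positive, so $a$ is not attainable, for this or any other $V$. It is also smaller, by a factor of up to three, than the energy $\delta^2$ of half-jumps in equal blocks. For $L=1$ and $a=2/5$, one fifth of the jumps have length $1/2$, the rest are uniform on $[3/10,1/2]$, and $\epsilon_{GS}=7/1500$. As a function of $a\in(0,L/2)$, the energy (11) is $C^2$. Its third derivative jumps at each commensurate length, and also midway between consecutive ones, where the locked fraction vanishes and the state switches between stretched and compressed.

Convexity is not needed on long intervals. Suppose that $V$ is $C^2$ near $a$ with $V''(a)>0$, and that $V$ stays bounded away from $V(a)$ outside each neighborhood of $a$. Apply the construction to a strictly convex $C^1$ function that agrees with $V$ near $a$. As $L\to\infty$ we have $p\to0$ and $r_\pm\to a$. Since $|w(Tx)-w(x)|\le pr_+$ and $w(x)+w(Tx)=V(Tx-x)$, we get $w\to V(a)/2$ uniformly. So for large $L$, Eq. (10) holds for $V$ itself, and Eq. (7) remains exact. Expanding it, with $\theta\in[0,1]$ the distance from $L/a$ to the nearest even integer, gives

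$$
\epsilon_{GS}-V(a)=\frac{V''(a)\,a^4}{2L^2}\Big[\theta^2\Big(1-\frac{2\theta}3\Big)+o(1)\Big]. \tag{12}
$$

The periodic amplitude has the same shape for all such potentials.

In higher dimensions we use Strassen's marriage theorem [11]. For $A\subset\mathcal D$, let $A'$ be the set of points of $\mathcal D$ at distance exactly $a$ from some point of $A$, and write $|A|$ for volume. The theorem says that a coupling of $\mu$ with itself, carried by the closed set $\{|x-y|=a\}$, exists if and only if

$$
|A'|\ge|A| \tag{13}
$$

for every compact $A\subset\mathcal D$. It suffices to check compact sets that *avoid* $a$, meaning that no two of their points are at distance $a$. Indeed, for general $A$ the set $B=A\setminus A'$ avoids $a$, and $B'\subset A'\setminus A$. Applying Eq. (13) to compact subsets of $B$ gives $|A\setminus A'|\le|A'\setminus A|$, which is Eq. (13) for $A$.

The heart of (ii) is the square. We set $a=1$ and must show that this length is attainable for every side $L\ge\sqrt2$.

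Suppose first that $L\ge2$. Let $A$ be compact and avoid $1$, and put $f=\mathbf 1_A-\mathbf 1_{A'}$. Then $f(x)+f(y)\le0$ whenever $|x-y|=1$. For $z\in\mathbb R^2/\mathbb Z^2$, the points of $z+\mathbb Z^2$ in the square form a grid with at least two rows and two columns. Let $S(z)$ be the sum of $f$ over this grid, so that $\int S\,dz=|A|-|A'|$. We call a pair of neighboring grid points a domino, and we need two facts.

First, any horizontal domino extends to a packing by dominoes that misses at most one point. If the grid has an odd number of points, pair them along the path that snakes through the rows, working outward from the domino. If it has an even number, cover the domino's row and an adjacent row by the domino, its parallel neighbor, and vertical dominoes. The adjacent row can be chosen so that each remaining rectangle has an even side.

Second, a grid with an odd number of points can be tiled by dominoes after removing the point $x$ in its second row and second column. The eight points around $x$ form a cycle, and the rest splits into rectangles with an even side.

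Thus $S(z)\le1$, and $S(z)=1$ requires an odd grid with $x\in A$. In that case the two points $x+(\pm\frac12,\frac{\sqrt3}2)$ lie in the square, and hence in $A'$. They form a horizontal domino in the grid of $z+\tau$, where $\tau=(\frac12,\frac{\sqrt3}2)$. By the first fact, $S(z+\tau)\le-2+1=-1$. So the set $\{S\le-1\}$ has at least the measure of $\{S=1\}$. This gives $\int S\,dz\le0$, which is Eq. (13).

For $\sqrt2\le L<2$ we construct the coupling directly. Put $h=L/2$ and $c=1-h$, so that $0<c\le1-1/\sqrt2$. Center the square at the origin and consider the quadrant $\Omega=[0,h]^2$, together with the reflections

$$
M_1(\xi,\eta)=(1-\xi,\eta),\qquad M_2(\xi,\eta)=(\xi,1-\eta),\qquad R_e(z)=e-z\quad(|e|=1).
$$

Suppose $P\subset\Omega$ is invariant under one of these maps. Take $X$ uniform on $P$, and let $Y$ be $X-(1,0)$, $X-(0,1)$ or $X-e$, respectively. Up to the signs of its coordinates, $Y$ is uniform on $P$. Applying the same uniformly random sign changes to $X$ and $Y$ gives a coupling at distance $1$ on the four mirror images of $P$. It is therefore enough to partition $\Omega$, up to null sets, into such invariant sets.

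The rectangle $[0,c]\times[c,h]$ is $M_2$-invariant, and the band $E=[c,h]\times[0,h]$ is $M_1$-invariant. What remains is the square $C=[0,c]^2$, which we pair with part of $E$.

If $c\le1/5$, take $e=(u,v)$ with $u=(1+c)/2$ and $v=\sqrt{1-u^2}$. Then $c<v\le h$, because $v\ge4/5$ and $h^2-v^2=(1-5c)(1-c)/4$. The rectangle $R_eC=[\frac{1-c}2,\frac{1+c}2]\times[v-c,v]$ lies in $E$ and is $M_1$-invariant. The sets $C\cup R_eC$ and $E\setminus R_eC$ complete the partition.

If $c>1/5$, put instead

$$
u=\sqrt{1-h^2},\quad \alpha=2u-1-c,\quad u'=u-\tfrac c2,\quad v'=\sqrt{1-u'^2},\quad t=v'-h .
$$

Here $u\le h$, because $L\ge\sqrt2$. The identities

$$
4u^2-(1+c)^2=(5c-1)(1-c),\quad (1+\tfrac{3c}2)^2-4u^2=(1-\tfrac{5c}2)^2,\quad v'^2=h^2+uc-\tfrac{c^2}4
$$

show that $0<\alpha\le c/2$ and $0\le t\le c/2$. Hence $C$ is partitioned into the four sets

$$
\begin{aligned}
B_1&=[0,\alpha]^2, & B_2&=[\tfrac c2,\tfrac c2+\alpha]\times[t,t+\alpha],\\
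B_3&=([\alpha,c]\times[0,c])\setminus B_2, & B_4&=[0,\alpha]\times[\alpha,c].
\end{aligned}
$$

The interval $J=[u-c,u-\alpha]$ is symmetric about $1/2$. We reflect the four pieces into $E$ as follows:

$$
\begin{aligned}
R_{(u,h)}B_1&=[u-\alpha,u]\times[h-\alpha,h],\\
R_{(u',v')}B_2&=[1-u,u-c]\times[h-\alpha,h],\\
R_{(u,h)}B_3&=(J\times[h-c,h])\setminus R_{(u,h)}B_2,\\
R_{(h,u)}B_4&=[h-\alpha,h]\times J .
\end{aligned} \tag{14}
$$

The first three images occupy nonoverlapping ranges of $\xi$. The map $M_1$ exchanges the first two. It preserves the third, because the hole there is centered at $\xi=u-(c+\alpha)/2=1/2$. So the union $U$ of these three images is $M_1$-invariant.

Call the fourth image $W$. Since $h-\alpha\ge u-\alpha=\max J\ge1/2$, it overlaps neither $U$ nor $M_1W$. Consequently $M_1W$ does not overlap $U$ either. The partition of $C\cup E$ now consists of the four sets formed by a piece $B_i$ and its image, the $M_2$-invariant set $M_1W$, and the $M_1$-invariant remainder $E\setminus(U\cup W\cup M_1W)$. This settles the square.

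For the cube, any $a\le L\sqrt d/2$ can be written as $a^2=a_0^2+jL^2/4$, with $0\le a_0\le L/\sqrt2$ and an integer $0\le j\le d-2$. Couple the first two coordinates at distance $a_0$. Independently, make half-jumps $\pm L/2$ in $j$ further coordinates, and leave the others unchanged. Conversely, if $a>L\sqrt d/2$, the points near the center have no partner at distance $a$. This proves (ii).

Statement (iii) rests on the freedom to turn a bond through a small angle. Let $F$ be compact and avoid $a$. Let $v,v'$ be unit vectors with $|v-v'|=1/n$ for an integer $n\ge1$; such pairs exist when $d\ge2$. Put $g=a(v'-v)$. Since $|ng|=a$, the sets $F$ and $F+ng$ are disjoint, and so $|F|=|(F+ng)\setminus F|\le n\,|(F+g)\setminus F|$. Therefore

$$
|(F+av)\cup(F+av')|\ge\Big(1+\frac1n\Big)|F| . \tag{15}
$$

The closure of a bounded Lipschitz domain has the uniform cone property. Namely, there are $\rho>0$, an integer $n\ge1$, and for each $z\in\mathbb R^d$ a unit vector $v_z$, such that $x+tv\in\mathcal D$ whenever $x\in\mathcal D\cap B(z,\rho)$, $0\le t\le\rho$, $|v|=1$ and $|v-v_z|\le1/n$. Here $B$ denotes a closed ball. Let $a\le\rho$ and let $A$ be compact and avoid $a$. Applying Eq. (15) to $A\cap B(z,\rho)$ gives

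$$
(1+1/n)\,|A\cap B(z,\rho)|\le|A'\cap B(z,\rho+a)| .
$$

Integration over $z$ yields $(1+1/n)\rho^d|A|\le(\rho+a)^d|A'|$. So Eq. (13) holds as soon as $(1+a/\rho)^d\le1+1/n$.

A convex body may have arbitrarily sharp corners, so we let the aperture of the cone depend on position. Set $a=1$ and $\rho=8d$, and suppose that $B(0,2\rho)\subset\mathcal D$. For $z\ne0$ take $v_z=-z/|z|$ and $n_z=\lceil|z|/\rho\rceil$. Let $x\in\mathcal D\cap B(z,\rho)$, and let $v$ be a unit vector with $|v-v_z|\le1/n_z$. Then $x+|z|v\in B(0,2\rho)$, so convexity gives $x+v\in\mathcal D$ when $|z|\ge1$. When $|z|<1$ the same conclusion follows from $|x+v|\le\rho+2$. For compact $A$ avoiding $1$, Eq. (15) now gives

$$
|A\cap B(z,\rho)|\le\frac{n_z}{n_z+1}\,\big|A'\cap B(z,\rho+1)\cap B(z+v_z,\rho+1/n_z)\big| . \tag{16}
$$

Fix $y$ and write $|y|=t\rho$. Let $P_y$ be the set of $z$ for which $y$ lies in both balls on the right. On $P_y$ we have $t-2\le n_z\le t+3$, so the prefactor is at most $e^{-1/(t+4)}$. Integrating Eq. (16) over $z$ will therefore give Eq. (13), provided that

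$$
|P_y|\le e^{1/(t+4)}\,|B(0,\rho)| . \tag{17}
$$

For $t\le4$ this follows from $P_y\subset B(y,\rho+1)$ and $(1+1/\rho)^d\le e^{1/8}$. For $t>4$, the map $z\mapsto z'=z+v_z$ is injective on $P_y$, with $dz=(1+1/|z'|)^{d-1}dz'$. Its image lies in $B(y,\rho+1/(t-2))$, where $|z'|\ge(t-2)\rho$. Hence

$$
\frac{|P_y|}{|B(0,\rho)|}\le\Big(1+\frac1{\rho(t-2)}\Big)^{2d-1}\le e^{1/(4t-8)}\le e^{1/(t+4)} .
$$

This establishes Eq. (17) and completes the proof of (iii).

To conclude, being able to make a jump of the preferred length from every point does not ensure that such jumps can visit the sites with the correct density. On an interval, for a strictly convex $C^1$ potential, the mismatch is shared between bonds locked at a commensurate length and chains of alternately stretched and compressed bonds. In two or more dimensions, bonds of equal length can close odd cycles, and on a cube the only remaining obstruction is that the center must have a partner. For convex bodies we do not expect the radius $16da$ to be sharp. A ball of radius less than $a$ is frustrated, and we leave open whether every convex body in $d\ge2$ that contains a ball of radius $a$ is free of frustration.

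---

[1] D. S. Dean, D. Lancaster and S. N. Majumdar, *The statistical mechanics of traveling salesman type problems*, arXiv:cond-mat/0411111.

[2] D. S. Dean, D. Lancaster and S. N. Majumdar, *The statistical mechanics of combinatorial optimization problems with site disorder*, arXiv:cond-mat/0504448.

[3] T. Mao, B. Wang and R. Wang, *Sums of standard uniform random variables*, arXiv:1811.11981.

[4] P. Chaudhary and K. Khandelwal, *Sums of two dependent uniform random variables: a characterization by joint tail bounds*, arXiv:2610.24197.

[5] S. Caracciolo, A. Di Gioacchino, E. M. Malatesta and C. Vanoni, *Average optimal cost for the Euclidean TSP in one dimension*, J. Phys. A **52**, 264003 (2019).

[6] S. Caracciolo and C. Vanoni, *Exact cost of the Euclidean Maximum Traveling Salesman Problem in one dimension*, arXiv:2610.26536.

[7] M. Colombo, L. De Pascale and S. Di Marino, *Multimarginal optimal transport maps for one-dimensional repulsive costs*, Canad. J. Math. **67**, 350 (2015).

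[8] G. Friesecke, *A simple counterexample to the Monge ansatz in multi-marginal optimal transport, convex geometry of the set of Kantorovich plans, and the Frenkel-Kontorova model*, arXiv:1808.04318.

[9] M. E. Dyer, A. M. Frieze and C. J. H. McDiarmid, *Partitioning heuristics for two geometric maximization problems*, Oper. Res. Lett. **3**, 267 (1984).

[10] M. Nutz and J. Wiesel, *Entropic optimal transport: convergence of potentials*, Probab. Theory Relat. Fields **184**, 401 (2022).

[11] V. Strassen, *The existence of probability measures with given marginals*, Ann. Math. Statist. **36**, 423 (1965), Theorem 11.
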